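\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\area}{\operatorname{area}}

\title{The Least Overlap of Ellipsoids in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the sum of the pairwise intersection volumes of a family of ellipsoids can be, given their total volume. Let an ellipsoidal container of dimension $n\to\infty$ hold $N$ ellipsoids of equal volume and freely chosen shapes, where $N\to\infty$, $\log N=o(n)$, and the total volume is $\rho$ times that of the container. We prove that the least overlap per unit volume tends to $\rho\sum_{k\ge1}\erfc(k\sqrt\pi/(2\rho))$. A stack of flat ellipsoids attains this value. Unequal volumes do no better, provided each is a vanishing fraction of the container. For families of any size, we prove a dimension-free inequality relating overlap to surface area. As an application, we consider arrangements of density $\rho$ in $\R^n$ by congruent copies of $m$ freely chosen ellipsoids. Their least overlap density is $\exp(-\Theta(m^2/\rho^2))$, with absolute constants, whenever $Cm/\sqrt n\le\rho\le1/3$.
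\end{abstract}

\section{Introduction}\label{sec:intro}

Classical packing problems ask how much of space can be occupied by bodies that may not overlap. For equal balls in $\R^3$ the answer is $\pi/\sqrt{18}$ \cite{Hales}. In $\R^n$ it is exponentially small; see \cite{KL}, and \cite{Zub} for a recent bound.

Ellipsoids can be packed more densely than balls. Bezdek and Kuperberg \cite{BK91} showed this by inserting long ellipsoids into the tunnels of a ball packing, then applying an affine map that makes all the bodies congruent. Wills \cite{Wills} refined the construction, and Sch\"urmann \cite{Sch} carried it to higher dimensions. Donev et al.\ \cite{Donev} found denser packings with moderate eccentricity. See \cite{BK10} for a survey.

If the bodies have more volume than a packing can hold, one can ask instead how little they need to overlap. Uhler and Wright \cite{UW}, motivated by the organization of chromosomes, posed this problem for ellipsoids of various shapes in an ellipsoidal container. They gave algorithms that find stationary points. Global optima are known in few cases. For equal discs of given density, the hexagonal arrangement covers the most area \cite{FT}. For balls, the studies \cite{IKU,EI} of volume-based overlap concern lattice arrangements.

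In this paper we study the global minimum in high dimensions, when the shapes can be chosen as well as the positions and orientations. Let $\rho$ be the ratio of the total volume of the ellipsoids to the volume of the container, and define
\begin{equation}\label{eq:wp}
w_k(\rho):=\rho\,\erfc\Big(\frac{k\sqrt\pi}{2\rho}\Big),\qquad
p(\rho):=\sum_{k=1}^\infty w_k(\rho).
\end{equation}

Our first result solves the problem asymptotically for an ellipsoidal container holding $e^{o(n)}$ ellipsoids, each a vanishing fraction of its volume (Theorem~\ref{th:container}). The sum of the pairwise intersection volumes is at least $p(\rho)-o(1)$ times the volume of the container. For equal volumes, a stack of parallel flat ellipsoids attains this value. The same stack is asymptotically optimal, for every $k$, when overlap is measured by the excess over $k$-fold covering. To indicate the size of the effect, $p(1/4)\approx1.3\times10^{-7}$, while a Poisson arrangement of the same density has overlap density $1/32$.

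We also find where overlap begins. In any convex container, $e^{o(n)}$ disjoint ellipsoids whose chords in one common direction are negligible beside the container's mean chord have density at most $(1+o(1))\sqrt{\pi/(2n)}$, and this is sharp (Theorem~\ref{th:onset}). The optimality of a one-dimensional arrangement is reminiscent of the sausage phenomenon for finite packings of equal balls \cite{BHW}.

Some restriction on the number of ellipsoids is needed in these results, since disjoint balls of many sizes can fill almost all of any container. Our second main result replaces that restriction by a bound on surface-to-volume ratios. It bounds the total surface area of any finite family in terms of its overlap, with a constant independent of the dimension, the shapes, and the number of ellipsoids (Theorem~\ref{th:surface}).

We use this inequality to study arrangements in all of $\R^n$ by congruent copies of $m$ ellipsoids. When the $m$ ellipsoids are chosen as well as possible and $Cm/\sqrt n\le\rho\le1/3$, the least overlap density lies between
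\[
\exp(-Cm^2/\rho^2)\qquad\text{and}\qquad\exp\big(-m^2/(10\rho^2)\big)
\]
(Theorem~\ref{th:space}). Since $\log(1/p(\rho))\sim\pi/(4\rho^2)$ as $\rho\to0$, the Gaussian decay in \eqref{eq:wp} thus persists for infinitely many congruent ellipsoids, up to the constant in the exponent. We do not determine that constant.

Section~\ref{sec:prob} defines the overlap measures and collects facts about containment and chords. Section~\ref{sec:container} treats containers with subexponentially many ellipsoids. Section~\ref{sec:many} proves the surface area inequality, and Section~\ref{sec:space} applies it to arrangements in space.

\subsection*{Notation}
Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\cB$ for the unit ball of $\R^n$. For a convex body $\cK$ and a unit vector $e$, we denote by $|\cK|$ its volume, by $\area(\cK)$ its surface area, and by $|\cK_e|$ the $(n-1)$-dimensional volume of its projection onto $e^\perp$. We put $\beta_n:=|\cB|/|\cB_e|=\int_{-1}^1(1-t^2)^{(n-1)/2}dt$. This sequence decreases and $\beta_{n-1}\beta_n=2\pi/n$, so
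\begin{equation}\label{eq:beta}
\frac{2\pi}{n+1}\le\beta_n^2\le\frac{2\pi}{n}.
\end{equation}
The letter $Z$ denotes a standard normal variable, so that $\Pr(|Z|\ge t)=\erfc(t/\sqrt2)$ for $t\ge0$. The letter $Y$ denotes an independent exponential variable of mean $1$.

\section{Problem Description and Preliminaries}\label{sec:prob}

An ellipsoid is a set $\cE=\{c+Su:\|u\|\le1\}$ with $S$ symmetric positive definite. The eigenvalues $r_1\ge\dots\ge r_n$ of $S$ are its semi-axes. Given ellipsoids $\cE_1,\dots,\cE_N$, let $M(x)$ be the number of them that contain $x$. We measure overlap by
\[
P:=\sum_{i<j}|\cE_i\cap\cE_j|,\qquad
W_k:=\int (M(x)-k)_+\,dx,\quad k=1,2,\dotsc.
\]
In particular, $W_1=\sum_i|\cE_i|-|\bigcup_i\cE_i|$ is the volume-based overlap used in \cite{IKU}. Since $\binom M2=\sum_{k\ge1}(M-k)_+$, we have
\begin{equation}\label{eq:PW}
P=\sum_{k\ge1}W_k.
\end{equation}
Ratios of volumes are affine invariants, so an ellipsoidal container may be taken to be $\cB$.

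As in \cite{UW}, we express containment by means of the S-procedure \cite[Appendix~B.2]{BV}. It states the following. Suppose $f$ and $g$ are quadratic polynomials on $\R^n$, $g$ is positive somewhere, and $f\ge0$ wherever $g\ge0$. Then $f-\lambda g\ge0$ on $\R^n$ for some $\lambda\ge0$.

\begin{lemma}\label{lem:S}
If $\cE=c+S\cB\subset\cB$, there is $\lambda\in[r_1^2,1]$ such that
\[
Q(u):=1-\|c+Su\|^2-\lambda(1-\|u\|^2)
\]
is nonnegative on $\R^n$. Moreover, $Q(0)\ge(1-\lambda)r_n^2/2$.
\end{lemma}
\begin{proof}
The S-procedure gives $\lambda\ge0$ with $Q\ge0$. The quadratic part of $Q$ is positive semidefinite, so $\lambda\ge r_1^2$. Also $Q(0)=1-\lambda-\|c\|^2\ge0$, so $\lambda\le1$.

At $u=r_n^2S^{-1}c$ we have $\|u\|^2\le r_n^2\|c\|^2$, and hence
\[
0\le Q(u)\le1-\lambda-(1+r_n^2)^2\|c\|^2+r_n^2\|c\|^2\le1-\lambda-(1+r_n^2)\|c\|^2 .
\]
Thus $Q(0)\ge(1-\lambda)r_n^2/(1+r_n^2)\ge(1-\lambda)r_n^2/2$.
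\end{proof}

Let $u$ be uniformly distributed in $\cB$. We use the standard moments
\begin{equation}\label{eq:moments}
\E u_1^{2k}=\frac{(2k-1)!!}{(n+2)(n+4)\cdots(n+2k)},\qquad
\E u_1^2u_2^2=\frac1{(n+2)(n+4)}.
\end{equation}
Define the \emph{depth} of a point $x\in\cB$ by $\xi(x):=\frac n2(1-\|x\|^2)$.

\begin{lemma}\label{lem:limit}
As $n\to\infty$, the pair $(\xi(u),\sqrt n\,u_1)$ converges to $(Y,Z)$ in total variation.
\end{lemma}
\begin{proof}
Its density at $(\xi,z)$, $\xi\ge0$, is proportional to $(1-(2\xi+z^2)/n)_+^{(n-3)/2}$. This function tends to $e^{-\xi-z^2/2}$, and for $n\ge6$ it is at most $e^{-\xi/2-z^2/4}$. Dominated convergence applies.
\end{proof}

We also describe an ellipsoid through its chords in a direction $e$. Write points of $\R^n$ as $(y,x)\in e^\perp\times\R$. Completing the square in $x$ gives
\begin{equation}\label{eq:chords}
\cE_i=\big\{(y,x): f_i(y)\ge0,\ |x-a_i(y)|\le\ell_i\sqrt{f_i(y)}\big\}.
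\end{equation}
Here $a_i$ is affine, $\ell_i=1/\|S_i^{-1}e\|$ is half the length of the longest chord, and $1-f_i(y)$ is a positive definite quadratic form in the displacement of $y$ from the projected center. The projection of $\cE_i$ is $D_i=\{f_i\ge0\}$. By affine equivalence with the ball,
\begin{equation}\label{eq:shadow}
|\cE_i|=\beta_n\ell_i|D_i|,\qquad |\{f_i\ge t\}|=(1-t)^{(n-1)/2}|D_i|\quad(0\le t\le1).
\end{equation}

\section{Ellipsoids in a Container}\label{sec:container}

We consider a sequence of problems indexed by the dimension. In dimension $n$, the ellipsoids have prescribed volumes $v_1,\dots,v_N$, expressed as fractions of the volume of the container. Both $N$ and the $v_i$ depend on $n$.

\begin{assumption}\label{ass:v}
As $n\to\infty$,
\begin{itemize}
\item[(a)] $\rho_n:=\sum_iv_i\to\rho\in(0,\infty)$;
\item[(b)] $\max_iv_i\to0$;
\item[(c)] $\log N=o(n)$.
\end{itemize}
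\end{assumption}

\subsection{Depth of a Small Ellipsoid}

The lower bound rests on one fact. Unless an ellipsoid is exponentially small, a definite part of it lies deep inside the container, where there is little room. For $s>0$, put
\begin{equation}\label{eq:G}
G(s):=\Pr(Y+Z^2/2\ge s)=\erfc(\sqrt s)+2\sqrt{s/\pi}\,e^{-s}.
\end{equation}
The formula follows by conditioning on $Z$.

\begin{lemma}\label{lem:depth}
For all $s,\delta>0$ there is $\eta>0$ with the following property. Suppose $n\ge1/\eta$, and let $\cE\subset\cB$ be an ellipsoid whose volume fraction $v=|\cE|/|\cB|$ satisfies $e^{-\eta n}\le v\le\eta$. Then
\[
|\cE\cap\{\xi\ge s\}|\ge(G(s)-\delta)|\cE|.
\]
\end{lemma}
\begin{proof}
Choose $\epsilon\in(0,1/2)$ with $G(s/(1-2\epsilon^2))\ge G(s)-\delta/2$. Then choose $\eta$ so small that
\[
e^{-2\eta}\ge1-\epsilon^2,\qquad \epsilon^4\log(1/\eta)\ge\max(8s,16/\delta),
\]
and that the total variation distance in Lemma~\ref{lem:limit} is at most $\delta/2$ for $n\ge1/\eta$.

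Take coordinates in which $S$ is diagonal, and let $\lambda$ and $Q$ be as in Lemma~\ref{lem:S}. Then
\[
Q(u)=Q(0)+b^Tu+\sum_j\mu_ju_j^2,\qquad \mu_j=\lambda-r_j^2\in[0,1],
\]
for some $b\in\R^n$. If $u$ is uniform in $\cB$, then $X=c+Su$ is uniform in $\cE$, and
\begin{equation}\label{eq:depth}
\xi(X)=\lambda\,\xi(u)+\tfrac n2Q(u).
\end{equation}

\emph{Case 1: $r_n<\epsilon$.}
We have $\lambda\ge r_1^2\ge v^{2/n}\ge1-\epsilon^2$, so $\lambda\ge\mu_n\ge1-2\epsilon^2$. Since $Q$ is nonnegative and has no mixed terms, completing the square gives $Q(u)\ge\mu_n(u_n-t)^2$ for some constant $t$. By \eqref{eq:depth},
\[
\xi(X)\ge(1-2\epsilon^2)\Big(\xi(u)+\tfrac12\big(\sqrt n\,u_n-\sqrt n\,t\big)^2\Big).
\]
For every real $z$, the variable $|Z-z|$ stochastically dominates $|Z|$. Lemma~\ref{lem:limit} therefore gives
\[
\Pr(\xi(X)\ge s)\ge G\big(s/(1-2\epsilon^2)\big)-\delta/2\ge G(s)-\delta.
\]

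\emph{Case 2: $r_n\ge\epsilon$.}
By \eqref{eq:moments}, the mean of $(n+2)Q(u)$ is $T:=(n+2)Q(0)+\sum_j\mu_j$. Using Lemma~\ref{lem:S}, the inequality $1-r^2\ge2r^2\log(1/r)$, and $v=\prod_jr_j$, we obtain
\[
T\ge\frac{r_n^2}2\Big(n(1-\lambda)+\sum_j\mu_j\Big)
=\frac{r_n^2}2\sum_j(1-r_j^2)\ge\epsilon^4\log\frac1v .
\]

Next we bound the variance. From $Q(-b/2)\ge0$ we get $\|b\|^2\le4Q(0)$. The linear and quadratic parts of $Q(u)$ are uncorrelated by symmetry. By \eqref{eq:moments}, the variables $(n+2)u_j^2$ are negatively correlated and have variance at most $2$. Hence
\[
\operatorname{Var}\big((n+2)Q(u)\big)\le(n+2)\|b\|^2+2\sum_j\mu_j^2\le4T .
\]
By Chebyshev's inequality, $(n+2)Q(u)\ge T/2$ with probability at least $1-16/T\ge1-\delta$. On that event, \eqref{eq:depth} gives $\xi(X)\ge T/8\ge s$.
\end{proof}

\subsection{The Optimal Arrangement}

For $|b|<1$ and $q>0$, define
\[
\cE(b,q):=\{x\in\R^n:\|x\|^2+(x_1-b)^2/q^2\le1\}\subset\cB .
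\]
This is an ellipsoid of revolution, centered on the first axis at $b/(1+q^2)$. Its equatorial radius is $r=(1-b^2/(1+q^2))^{1/2}$, and its remaining semi-axis is $rq/\sqrt{1+q^2}$. Thus
\begin{equation}\label{eq:flat}
\frac{|\cE(b,q)|}{|\cB|}=\frac q{\sqrt{1+q^2}}\Big(1-\frac{b^2}{1+q^2}\Big)^{n/2},
\end{equation}
which increases continuously from $0$ to $1$ with $q$. We call a family of such ellipsoids a \emph{stack}.

\begin{theorem}\label{th:container}
Suppose that Assumption~\ref{ass:v} holds and that the container $\cK$ is an ellipsoid.
\begin{itemize}
\item[(i)] For any ellipsoids $\cE_i\subset\cK$ with $|\cE_i|=v_i|\cK|$, and every $k\ge1$,
\[
\liminf_{n\to\infty}\frac{W_k}{|\cK|}\ge w_k(\rho),\qquad
\liminf_{n\to\infty}\frac{P}{|\cK|}\ge p(\rho).
\]
\item[(ii)] There are such ellipsoids with $W_1/|\cK|\to w_1(\rho)$.
\item[(iii)] If $v_1=\dots=v_N$, there are such ellipsoids with $P/|\cK|\to p(\rho)$ and, simultaneously, $W_k/|\cK|\to w_k(\rho)$ for every $k$.
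\end{itemize}
\end{theorem}
\begin{proof}
We may take $\cK=\cB$.

(i) Fix $k$, put $s=\pi k^2/(4\rho^2)$, and let $0<\delta<G(s)$. Take $\eta$ from Lemma~\ref{lem:depth}. The ellipsoids with $v_i<e^{-\eta n}$ have total volume fraction at most $Ne^{-\eta n}\to0$. For large $n$, the lemma applies to all the others. The set $\{\xi\ge s\}$ has volume fraction $(1-2s/n)^{n/2}\le e^{-s}$. Hence
\[
\frac{W_k}{|\cB|}\ge\frac1{|\cB|}\int_{\{\xi\ge s\}}(M-k)\,dx\ge(\rho-o(1))(G(s)-\delta)-ke^{-s}.
\]
Since $2\rho\sqrt{s/\pi}=k$, formula \eqref{eq:G} gives $\rho G(s)-ke^{-s}=w_k(\rho)$. Let $\delta\to0$. The bound on $P$ follows from \eqref{eq:PW} and Fatou's lemma.

(ii) and (iii). Fix $R>0$ and put $\gamma=\Pr(|Z|\le R)$. Define $F:\R\to\R$ by
\[
F(-R)=0,\qquad F'(z)=\frac{e^{-\min(z^2,R^2)/2}}{\gamma\sqrt{2\pi}},
\]
so that $F(R)=1$. Divide $[0,1]$ into consecutive intervals of lengths $v_i/\rho_n$. Choose $z_i\in[-R,R]$ so that $F(z_i)$ is the midpoint of the $i$th interval.

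For large $n$, let $\cE_i=\cE(z_i/\sqrt n,q_i)$, with $q_i$ chosen to give volume fraction $v_i$. By \eqref{eq:flat} and Assumption~\ref{ass:v}(b),
\[
q_i=(1+o(1))\,v_ie^{z_i^2/2}\to0 .
\]
Here and below, error terms are uniform in $i$. If $X$ is uniform in $\cE_i$, then $(\sqrt nX_1-z_i)/q_i$ has the distribution of $(1+o(1))\sqrt n\,u_1+o(1)$. It therefore tends to $Z$ in distribution and has bounded second moment.

For $k\ge1$, consider the intervals
\[
I_{ik}:=\{z:|F(z)-F(z_i)|<kv_i/(2\rho_n)\}.
\]
If $k=1$, or if the $v_i$ are equal, each real number lies in at most $k$ of the intervals $I_{1k},\dots,I_{Nk}$. In these cases $(M(x)-k)_+$ is at most the number of indices $i$ with $x\in\cE_i$ and $\sqrt n\,x_1\notin I_{ik}$. Consequently,
\begin{equation}\label{eq:upper}
\frac{W_k}{|\cB|}\le\sum_iv_i\Pr_{X\in\cE_i}\big(\sqrt nX_1\notin I_{ik}\big).
\end{equation}

For fixed $k$, the interval $I_{ik}$ extends on each side of $z_i$ by
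\[
(1+o(1))\frac{kv_i}{2\rho F'(z_i)}=(1+o(1))\frac{k\gamma\sqrt{2\pi}}{2\rho}\,q_i .
\]
So the right side of \eqref{eq:upper} tends to $\rho\erfc(k\gamma\sqrt\pi/(2\rho))$.

Since $F'$ is bounded, $I_{ik}$ extends on each side by at least $ckq_i$ for all $k$, where $c>0$ depends only on $R$ and $\rho$. By Chebyshev's inequality, the right side of \eqref{eq:upper} is $O(k^{-2})$, uniformly for large $n$. For equal volumes we may therefore pass to the limit in \eqref{eq:PW}, obtaining
\[
\limsup_{n\to\infty}\frac P{|\cB|}\le\rho\sum_{k\ge1}\erfc\Big(\frac{k\gamma\sqrt\pi}{2\rho}\Big).
\]

Now let $R\to\infty$ sufficiently slowly with $n$, so that $\gamma\to1$. Together with (i), this proves (ii) and the first claim of (iii). The second claim follows from the first, by \eqref{eq:PW} and (i).
\end{proof}

For example, when $\rho=1$ and Assumption~\ref{ass:v} holds, the largest fraction of the container that can be covered tends to $1-\erfc(\sqrt\pi/2)\approx0.790$, whatever the individual volumes are.

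\subsection{The Onset of Overlap}

The next result holds for every convex container. Note that $|\cK|/|\cK_e|$ is the mean length of the chords of $\cK$ in direction $e$.

\begin{theorem}\label{th:onset}
Let $\cE_1,\dots,\cE_N$ be ellipsoids with disjoint interiors in a convex body $\cK$. Suppose that none of them has a chord longer than $2\ell$ in the direction $e$. Then for $0<\epsilon<1$,
\begin{equation}\label{eq:onset}
\sqrt{1-\epsilon}\,\big(1-Ne^{-\epsilon n/2}\big)\sum_i|\cE_i|\le\frac{\beta_n}2\big(|\cK|+2\ell|\cK_e|\big).
\end{equation}
In particular, if $n\to\infty$, $\log N=o(n)$, and $\ell|\cK_e|=o(|\cK|)$, then
\[
\frac{\sum_i|\cE_i|}{|\cK|}\le(1+o(1))\sqrt{\frac\pi{2n}} .
\]
This bound is attained asymptotically with $\cK=\cB$.
\end{theorem}
\begin{proof}
In the notation of \eqref{eq:chords}, consider the cylinders
\[
C_i:=\{(y,x):y\in D_i,\ |x-a_i(y)|\le\sqrt{1-\epsilon}\,\ell_i\}.
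\]
By \eqref{eq:shadow}, $|C_i|=2\sqrt{1-\epsilon}\,|\cE_i|/\beta_n$. All of them lie in $\cK+[-\ell e,\ell e]$, which has volume $|\cK|+2\ell|\cK_e|$.

Suppose that $C_i\cap C_j$ has positive volume, where $i\ne j$, and let $(\bar y,\bar x)$ be its centroid. If $f_i(\bar y)$ and $f_j(\bar y)$ both exceeded $1-\epsilon$, the centroid would be interior to both ellipsoids. So we may assume that $d^2:=1-f_i(\bar y)\ge\epsilon$, with $d>0$.

Map $D_i$ affinely onto the unit ball of $\R^{n-1}$, so that $\bar y$ goes to $(d,0,\dots,0)$. The first coordinate $y_1$ of a uniform point of that ball satisfies $\E e^{ty_1}\le e^{t^2/(2n)}$, by \eqref{eq:moments}. Jensen's inequality on $C_i\cap C_j$ then gives
\[
e^{td}\le\frac{|C_i|}{|C_i\cap C_j|}\,e^{t^2/(2n)}.
\]
Taking $t=nd$, we get $|C_i\cap C_j|\le e^{-\epsilon n/2}|C_i|$.

It follows that $\sum_{i<j}|C_i\cap C_j|\le Ne^{-\epsilon n/2}\sum_i|C_i|$. Since $|\bigcup_iC_i|\ge\sum_i|C_i|-\sum_{i<j}|C_i\cap C_j|$, we obtain \eqref{eq:onset}. The asymptotic bound follows from \eqref{eq:beta}.

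For sharpness, take the stack $\cE(2i/n,1/n)$, where $i$ runs over the integers with $|i|<n/2$. Its members lie in the nonoverlapping slabs $|x_1-2i/n|\le1/n$, and we may take $\ell=1/n=o(\beta_n)$. By \eqref{eq:flat} and a Riemann sum, its density is at least $(1+o(1))\beta_{n+1}/2$.
\end{proof}

\section{Arbitrarily Many Ellipsoids}\label{sec:many}

We now drop the restriction on $N$. The arguments of Section~\ref{sec:container} no long apply, because an ellipsoid can have so many neighbors that each one is close to it only over a tiny part of its projection. We instead count pairs of nearby chords on parallel lines. Each pair of ellipsoids either overlaps appreciably, or is counted many more times when the thresholds in the count are slightly relaxed. A one-dimensional pigeonhole argument limits the contribution of the second alternative.

\subsection{Pairs of Nearby Chords}

Fix a direction $e$ and use the representation \eqref{eq:chords}. In this subsection we assume that $\ell_i\ge1$ for all $i$. For $t,g>0$, define
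\begin{align*}
L_{ij}(t,g)&:=\{y: f_i(y)\ge t,\ f_j(y)\ge t,\ |a_i(y)-a_j(y)|\le g\},\\
A(t,g)&:=\sum_{i<j}|L_{ij}(t,g)|,\qquad D:=\sum_i|D_i|.
\end{align*}
Each $L_{ij}(t,g)$ is a compact convex subset of $e^\perp$.

We use the following observation twice. If two intervals have half-length at least $\tau$, and one contains the midpoint of the other, then their intersection has length at least $\tau$. Applied to the chords over $L_{ij}(t,\tau)$, it gives
\begin{equation}\label{eq:base}
A(t,\tau)\le P/\tau\qquad\text{whenever } t\ge\tau^2.
\end{equation}

\begin{lemma}\label{lem:dichotomy}
Let $L=L_{ij}(t,g)$ be nonempty, and let $s>0$.
\begin{itemize}
\item[(i)] Suppose that $f_i\le s$ and $f_j\le s$ throughout $L$. If $0<\eta\le1$ and $9\eta s<t$, then
\[
|L_{ij}(t-9\eta s,3g)|\ge(1+\eta)^{n-1}|L|.
\]
\item[(ii)] Suppose that $f_i$ or $f_j$ exceeds $s$ somewhere in $L$. If $g^2<s$ and $0<\tau\le\min(g,\sqrt t)$, then
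\[
|\cE_i\cap\cE_j|\ge\tau\,(1-g^2/s)^{n-1}|L|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix $y_0\in L$. It suffices to show that $y'=y_0+(1+\eta)(y-y_0)$ lies in $L_{ij}(t-9\eta s,3g)$ for every $y\in L$. Since $a_i-a_j$ is affine,
\[
|a_i(y')-a_j(y')|\le(1+2\eta)g\le3g.
\]
The function $\phi(z)=f_i(y_0+z(y-y_0))$ is a concave quadratic, so
\[
\phi(z)=(1-z)\phi(0)+z\phi(1)+\kappa z(1-z)
\]
for some $\kappa\ge0$. On $[0,1]$ its values lie in $[0,s]$, and evaluation at $z=1/2$ gives $\kappa\le4s$. Hence
\[
f_i(y')=(1+\eta)\phi(1)-\eta\phi(0)-\kappa\eta(1+\eta)\ge t-9\eta s.
\]
The same bound holds for $f_j$.

(ii) Suppose that $f_i(y_0)>s$, where $y_0\in L$. Put $\theta=g^2/s$ and $L'=(1-\theta)L+\theta y_0\subset L$. By concavity, $f_i\ge\theta s=g^2$ on $L'$. Over each point of $L'$, the chord of $\cE_i$ thus has half-length at least $g\ge\tau$, and contains the midpoint of the chord of $\cE_j$. The latter chord has half-length at least $\sqrt t\ge\tau$. The chords therefore share an interval of length $\tau$, and we integrate over $L'$.
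\end{proof}

\begin{lemma}\label{lem:count}
Suppose that all $\cE_i$ lie in the convex body $\cK$. For $t,g>0$,
\begin{align}
A(t,6g)&\le13\big(A(t,g)+D\big),\label{eq:doubling}\\
A(1/n,g)&\ge e^{-1/2}D-|\cK|/g-|\cK_e|.\label{eq:pigeon}
\end{align}
\end{lemma}
\begin{proof}
Fix $y$, and consider the midpoints $a_i(y)$ for those $i$ with $f_i(y)\ge t$. Divide the line into consecutive half-open intervals of length $g$, and let $\nu_k$ be the number of midpoints in the $k$th interval.

The number of pairs at distance at most $6g$ is at most
\[
\frac12\sum_{|k-l|\le6}\nu_k\nu_l\le\frac{13}2\sum_k\nu_k^2
\le13\sum_k\binom{\nu_k}2+13\sum_k\nu_k .
\]
Two midpoints in one interval are at distance at most $g$. Integration over $y$ gives \eqref{eq:doubling}.

If the chord of $\cK$ over $y$ has length $c(y)$, we can place the intervals so that at most $c(y)/g+1$ of them meet it. Then
\[
\sum_k\binom{\nu_k}2\ge\sum_k\nu_k-c(y)/g-1.
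\]
Take $t=1/n$ and integrate over the projection of $\cK$. By \eqref{eq:shadow}, the integral of $\sum_k\nu_k$ is $(1-1/n)^{(n-1)/2}D\ge e^{-1/2}D$. This proves \eqref{eq:pigeon}.
\end{proof}

\subsection{The Surface Area Inequality}

We first iterate the two lemmas for a fixed direction.

\begin{lemma}\label{lem:direction}
Let finitely many ellipsoids lie in a convex body $\cK$, and suppose that $\ell_i\ge\ell>0$ for all $i$. Then for $0<h\le\sqrt n$,
\begin{equation}\label{eq:direction}
\sum_i|D_i|\le3|\cK_e|+\frac{\sqrt{2n}}{\ell}\Big(\frac{126\,|\cK|}h+4e^{432+h^2}P\Big).
\end{equation}
\end{lemma}
\begin{proof}
Rescaling along $e$ leaves the projections unchanged, so we may take $\ell=1$.

If $h<42$, put $H=1$. Otherwise let $H$ be the largest power of $2$ not exceeding $h/21$. In both cases
\[
H\ge h/42,\qquad 432H^2\le432+h^2 .
\]
If $H>1$, then also $432H^2\le n$.

Write $H=2^J$ and $\tau=1/\sqrt{2n}$. For $0\le k\le J$, set
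\[
g_k=2^{-k}H\tau,\qquad t_k=\frac{1+2^{-k}}{2n},\qquad s_k=\frac{2^{-k}}{432},\qquad A_k=A(t_k,g_k).
\]
Put $B=e^{432H^2}P/\tau$. By \eqref{eq:base}, $A_J\le B$.

Now let $k<J$, so that $H>1$, and put $\eta=12/n\le1$. We have
\[
t_k-9\eta s_k=t_{k+1},\qquad 3g_k=6g_{k+1},\qquad(1+\eta)^{n-1}\ge2^{\eta n/2}=64 .
\]
Moreover, $g_k^2/s_k\le216H^2/n\le1/2$, so
\[
(1-g_k^2/s_k)^{n-1}\ge e^{-432H^2}.
\]
Apply Lemma~\ref{lem:dichotomy} to every pair, with $(t,g,s)=(t_k,g_k,s_k)$. The pairs in case (i) contribute at most $A(t_{k+1},6g_{k+1})/64$ to $A_k$. The pairs in case (ii) contribute at most $B$. By \eqref{eq:doubling},
\[
A_k\le\tfrac{13}{64}(A_{k+1}+D)+B .
\]

Downward induction from $k=J$ gives $A_0\le\frac{13}{51}D+\frac{64}{51}B$. Comparing this with \eqref{eq:pigeon}, we get
\[
\Big(e^{-1/2}-\frac{13}{51}\Big)D\le|\cK_e|+\frac{|\cK|}{H\tau}+\frac{64}{51}B .
\]
The coefficient on the left exceeds $1/3$, and \eqref{eq:direction} follows.
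\end{proof}

We now average over directions. We use Cauchy's formula \cite{Schneider}, which states that $\E|\cK_e|=\area(\cK)/(n\beta_n)$ for every convex body $\cK$, when $e$ is uniform on the unit sphere.

\begin{theorem}\label{th:surface}
There is an absolute constant $C_0$ with the following property. Let $\cE_1,\dots,\cE_N$ be ellipsoids in a convex body $\cK\subset\R^n$, and suppose that $\area(\cE_i)\le\sigma|\cE_i|$ for all $i$. Then for $0<h\le\sqrt n$,
\begin{equation}\label{eq:surface}
\sum_i\area(\cE_i)\le6\area(\cK)+C_0\,\sigma\Big(\frac{|\cK|}h+e^{h^2}P\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $e$ be uniform on the unit sphere, and put $X_i=1/\ell_i=\|S_i^{-1}e\|$. By \eqref{eq:shadow}, $|D_i|=|\cE_i|X_i/\beta_n$. Cauchy's formula therefore gives $\E X_i\le\sigma/n$.

In the principal axes of $\cE_i$, the variable $X_i^2$ is a positive combination of the squared coordinates $e_j^2$. Since $\E e_j^4\le3(\E e_j^2)^2$, Minkowski's inequality gives $\E X_i^4\le3(\E X_i^2)^2$. H\"older's inequality gives $(\E X_i^2)^3\le(\E X_i)^2\,\E X_i^4$. Together these yield $\E X_i^2\le3(\E X_i)^2$. Hence
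\[
\E\big[X_i\mathbf 1_{X_i>6\sigma/n}\big]\le\frac n{6\sigma}\,\E X_i^2\le\frac12\,\E X_i .
\]

For each $e$, apply Lemma~\ref{lem:direction} with $\ell=n/(6\sigma)$ to the subfamily with $X_i\le6\sigma/n$. The overlap of this subfamily is at most $P$. Averaging over $e$, we obtain
\[
\frac{\sum_i\area(\cE_i)}{2n\beta_n}\le\frac{3\area(\cK)}{n\beta_n}
+\frac{6\sigma\sqrt{2n}}n\Big(\frac{126\,|\cK|}h+4e^{432+h^2}P\Big).
\]
Multiply by $2n\beta_n$, and note that $\beta_n\sqrt{2n}\le2\sqrt\pi$ by \eqref{eq:beta}.
\end{proof}

If the ellipsoids are congruent, we can take $\sigma$ to be their common surface-to-volume ratio. With $\rho=\sum_i|\cE_i|/|\cK|$, inequality \eqref{eq:surface} becomes
\begin{equation}\label{eq:congruent}
\rho\le\frac{6\area(\cK)}{\sigma|\cK|}+C_0\Big(\frac1h+e^{h^2}\frac P{|\cK|}\Big),\qquad0<h\le\sqrt n .
\end{equation}

\section{Application: Congruent Ellipsoids in Space}\label{sec:space}

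An \emph{arrangement} is a locally finite family of ellipsoids in $\R^n$. Consider its members that lie in the ball $R\cB$. The \emph{density} of the arrangement is the lower limit, as $R\to\infty$, of their total volume divided by $|R\cB|$. Its \emph{overlap density} is the lower limit of their overlap $P$ divided by $|R\cB|$.

Let $p_{n,m}(\rho)$ be the infimum of the overlap density, taken over all arrangements of density at least $\rho$ whose members fall into at most $m$ congruence classes. The classes are not fixed in advance.

\subsection{Arrangements in Columns}

Like the packings of \cite{BK91,Wills,Sch}, our arrangements consist of highly eccentric congruent ellipsoids in parallel tunnels. To accommodate tunnels of many widths, we use the converse of the interlacing theorem \cite{FP}. It states that if
\[
\alpha_1\ge\alpha_1'\ge\alpha_2\ge\dots\ge\alpha_{n-1}'\ge\alpha_n,
\]
then some real symmetric matrix with eigenvalues $\alpha_1,\dots,\alpha_n$ has $\operatorname{diag}(\alpha_1',\dots,\alpha_{n-1}')$ as its leading principal submatrix.

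With $u$ uniform in $\cB$, define
\[
\psi_n(\rho):=\rho\sum_{k\ge1}\Pr\Big(|u_1|\ge\frac{k\beta_n}{2\rho}\Big).
\]
For $0\le t\le1$, the cap $\{u\in\cB:u_1\ge t\}$ lies in a half-ball of radius $\sqrt{1-t^2}$. Hence $\Pr(|u_1|\ge t)\le e^{-nt^2/2}$ for all $t\ge0$. Using \eqref{eq:beta}, Lemma~\ref{lem:limit}, and dominated convergence, we obtain
\begin{equation}\label{eq:psi}
\psi_n(\rho)\le\rho\sum_{k\ge1}e^{-\pi k^2/(6\rho^2)},\qquad
\lim_{n\to\infty}\psi_n(\rho)=p(\rho).
\end{equation}
Also $\psi_n(\rho)=0$ when $\rho\le1/\sqrt n$, because then $\beta_n/(2\rho)\ge1$.

\begin{lemma}\label{lem:columns}
For $\rho>0$ and $0<\gamma<1$, there is an arrangement of congruent ellipsoids with density at least $\gamma\rho$ and overlap density at most $\psi_n(\rho)$. It is a finite union of periodic families, and members of different families do not overlap.
\end{lemma}
\begin{proof}
By the Vitali covering theorem, finitely many disjoint balls fill a fraction at least $\gamma$ of a cube in $\R^{n-1}$. Repeat them periodically, and scale so that all radii lie in $[1,\Lambda]$ for some $\Lambda$. Apply the linear map $\operatorname{diag}(\Lambda^{n-2},\dots,\Lambda,1)$, and let $\mathcal D$ be the image of the unit ball. We obtain a periodic packing of $\R^{n-1}$, of density at least $\gamma$, by translates of the ellipsoids $r\mathcal D$ with $1\le r\le\Lambda$.

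For each radius $r$, the numbers $\alpha_i'=r^2\Lambda^{2(n-1-i)}$ interlace the numbers $\alpha_i=\Lambda^{2(n-i)}$. Let $\Sigma_r$ be the matrix supplied by the converse of interlacing, and put
\[
\cE^{(r)}=\{x:x^T\Sigma_r^{-1}x\le1\}.
\]
The spectrum of $\Sigma_r$ does not depend on $r$, so these ellipsoids are congruent. The support function of $\cE^{(r)}$ is $(z^T\Sigma_rz)^{1/2}$. Restricting it to $z_n=0$ shows that the projection of $\cE^{(r)}$ onto $\R^{n-1}$ is $r\mathcal D$.

Consider a column of unit balls, with centers spaced $\beta_n/\rho$ apart on a line. Its density in the circumscribed cylinder is $\rho$. Two balls that are $k$ steps apart meet in two caps, of total volume $|\cB|\Pr(|u_1|\ge k\beta_n/(2\rho))$. The overlap per unit volume of the cylinder is therefore $\psi_n(\rho)$.

There is a linear map that takes $\cB$ to $\cE^{(r)}$ and the direction of the column to the last coordinate direction. It produces a column of translates of $\cE^{(r)}$ in the cylinder $r\mathcal D\times\R$, with the same two ratios. Place such a column over each member of the periodic packing.
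\end{proof}

\subsection{The Least Overlap Density}

\begin{theorem}\label{th:space}
There is an absolute constant $C$ such that the following hold for all $n\ge2$, $m\ge1$, and $0<\rho\le1/3$.
\begin{itemize}
\item[(i)] If $\rho\ge Cm/\sqrt n$, then $p_{n,m}(\rho)\ge\exp(-Cm^2/\rho^2)$.
\item[(ii)] We have $p_{n,m}(\rho)\le\exp(-m^2/(10\rho^2))$. If $\rho\le m/(2\sqrt n)$, then $p_{n,m}(\rho)=0$.
\end{itemize}
Moreover, $\limsup_{n\to\infty}p_{n,1}(\rho)\le p(\rho)$ for every $\rho>0$.
\end{theorem}
\begin{proof}
(i) Take an arrangement of density at least $\rho$ with at most $m$ classes. For every large $R$, the members of some class that lie in $R\cB$ have total volume at least $\rho|R\cB|/(2m)$. Apply \eqref{eq:congruent} to them, with $\cK=R\cB$ and $h=4C_0m/\rho$. This choice is allowed if $C\ge4C_0$.

The boundary term tends to zero as $R\to\infty$, because there are only finitely many classes. Since $\rho/(2m)=2C_0/h$, the overlap density is at least
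\[
e^{-h^2}/h\ge e^{-2h^2}.
\]
So (i) holds with $C=\max(4C_0,32C_0^2)$.

(ii) Put $\rho_0=2\rho/m\le2/3$, and take the arrangement of Lemma~\ref{lem:columns} with parameters $\rho_0$ and $\gamma=4/5$. By \eqref{eq:psi}, its overlap density is strictly less than
\[
\omega:=e^{-\pi/(6\rho_0^2)}=e^{-\pi m^2/(24\rho^2)}.
\]

We fill the open unit cube in stages, stopping once the total volume reaches $\rho$. Before we stop, the uncovered part $U$ of the cube is open and Jordan measurable, with $|U|>2/3$. At each stage, shrink the arrangement by a common factor and add those of its members that lie in $U$.

By periodicity, the added volume has a limit as the factor tends to zero. This limit is at least $\frac45\cdot\frac23\rho_0>\rho/m$. For a sufficiently small factor, the stage thus adds volume at least $\rho/m$ and overlap at most $\omega$. It uses one congruence class, and its members do not meet those of earlier stages.

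At most $m$ stages are needed. Repeating the cube periodically gives
\[
p_{n,m}(\rho)\le m\,e^{-\pi m^2/(24\rho^2)}\le e^{-m^2/(10\rho^2)},
\]
where we used $\log m\le m^2/(2e)\le m^2/(18e\rho^2)$. If $\rho\le m/(2\sqrt n)$, then $\rho_0\le1/\sqrt n$, and the construction has no overlap at all.

For the last claim, Lemma~\ref{lem:columns} gives $p_{n,1}(\rho)\le\psi_n(\rho/\gamma)$ for every $\gamma<1$. Let $n\to\infty$ using \eqref{eq:psi}, and then let $\gamma\to1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have found the same Gaussian dependence of overlap on density in two settings. In an ellipsoidal container, under Assumption~\ref{ass:v} with equal volumes, the asymptotic minimum is exactly $p(\rho)$. In all of space, congruent ellipsoids asymptotically achieve the same value. For $C/\sqrt n\le\rho\le1/3$, no arrangement of congruent ellipsoids improves the exponent by more than a constant factor.

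These are high-dimensional results, and the constant $C$ is far too large to say anything about the three-dimensional computations of \cite{UW}. The lower bounds apply to any prescribed shapes that meet their hypotheses. The matching constructions require freedom to choose the shapes, and those of Section~\ref{sec:space} are extremely eccentric.

Two questions remain open. The first is whether $\pi/4$ is the optimal constant in the exponent for congruent ellipsoids in space, that is, whether the column arrangement is optimal to leading order at small densities. The second is whether Theorem~\ref{th:surface} remains true with $P$ replaced by the smaller quantity $W_1$. Our proof counts pairs, so it does not exclude the possibility that the overlap it detects is concentrated in small regions of very high multiplicity.

\end{document}
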